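\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\def\eps{\varepsilon}
\def\KL{\mathrm{KL}}
\def\kl{\mathrm{kl}}
\def\M{\mathcal M}
\def\R{\mathcal R}
\def\tO{\tilde O}
\begin{document}

\title{The Profile Likelihood of Mutual Information\\ and its Log-Linear Generalizations:\\ a Complexity Dichotomy at Four Cliques}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent To judge whether data are compatible with a mutual information of at most $\eps$, one maximizes the likelihood over the non-convex set of chances with $I\le\eps$. We determine the complexity of this problem when $I$ is the Kullback--Leibler distance to any fixed hierarchical log-linear model. This covers mutual information, conditional mutual information and the distance from the naive Bayes assumption. For complete data there is a dichotomy. If the model is decomposable with at most four cliques, the problem has a concave reformulation and can be solved in polynomial time. For every other model it is NP-hard, even with an additive error $N^{1-\mu}$, where $N$ is the sample size and $\mu>0$ is fixed. The positive result extends to incomplete data with certain patterns of missing values. These include all patterns for mutual information, and all patterns with an observed conditioning variable for conditional mutual information. Among decomposable models, the same threshold governs the exponent of the posterior probability of $I\le\eps$ under the uniform prior. In the tractable cases, with ignorable missingness, we obtain a polynomial-time sequential feature filter. Its error probability is controlled at all sample sizes, and its expected delay is optimal to first order as the error level tends to zero.
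\end{abstract}

\section{Introduction}

Let $\pi$ be the unknown joint chances of a class and a feature, and $I(\pi)$ their mutual information. Hutter and Zaffalon \cite{HZ03} study the \emph{forward filter}, which keeps a feature only if the data make the hypothesis $I\le\eps$ improbable. They show that the log-likelihood $L(\pi)$ of incomplete data is concave, and they implement the filter by a Gaussian approximation to the posterior of $I$. Two questions remain. $(a)$ The approximation carries no finite-sample guarantee. Can the evidence against $I\le\eps$ be computed without it? $(b)$ Learning Bayesian networks, an application named in \cite{HZ03}, involves dependence measures for more than two variables. For which of them is the computation feasible?

Both questions lead to the \emph{profile likelihood}
\begin{equation}\label{prof}
 \ell(\eps):=\max\{L(\pi):\ I(\pi)\le\eps\}.
\end{equation}
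It gives the likelihood ratio test of $I\le\eps$, lower confidence limits for $I$, and the exponent of the posterior probability. The obstacle is that $I$ is not convex, so concavity of $L$ does not exclude spurious local maxima in (\ref{prof}).

In this work $I$ is the distance to an arbitrary hierarchical log-linear model, and we classify all such models. Section~\ref{secPL} states the result: for complete data, and unless P${}={}$NP, $\ell$ is computable in polynomial time \emph{exactly when the model is decomposable and has at most four cliques}. Section~\ref{secC} proves the positive half, for incomplete data with suitable patterns as well. The number four comes from the inequality $e<3$. Section~\ref{secH} proves hardness for all other models. Section~\ref{secFS} draws the consequences for the posterior and for feature selection.

The closest statistical work known to us is that of Liu and Lindsay \cite{LL09}. They fit Kullback--Leibler neighbourhoods of multinomial models to obtain lower confidence limits for the distance to the model, and they study the distribution of the test statistic. Stefani et al.\ \cite{SHJS13} point out the non-convexity of $I$, and minimize mutual information over a total variation ball when one variable is binary. Lapidoth and Pfister \cite{LP16} minimize $I(\pi)+c\,\KL(\pi\|\hat\pi)$, whose divergence is in the order opposite to that of the likelihood. They show that this problem is jointly convex in two auxiliary marginals for $c\ge1$, but not in general for $c<1$. We borrow the idea of looking for convexity in such auxiliary variables. \emph{Maximizing} mutual information with fixed marginals is known to be NP-hard \cite{KSS13}. To our knowledge the complexity of (\ref{prof}) has not been determined in the literature.

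\section{Profile Likelihood for Incomplete Data}\label{secPL}

\paragraph{Models.}
Fix a finite set of variables. Their state spaces are part of the input, and $\Omega$ is the set of the $d$ cells of the joint table. For a set $J$ of variables, $\omega_J$ is the restriction of the cell $\omega$ to $J$ and $\pi(\omega_J)$ is its marginal chance. A subscript $+$ denotes the sum over all cells.

A \emph{hierarchical model} is given by \emph{generators} $C_1,\dots,C_m$. These are sets of variables that cover all variables, and none contains another. Let $\M$ be the closure of the cone of positive tables $y$ with $\log y_\omega=\sum_k f_k(\omega_{C_k})$. Define
\[
 I(\pi):=\min\{\KL(\pi\|z):\ z\in\M,\ z_+=1\}.
\]
With $\kl(x,y):=x\log(x/y)-x+y$, optimizing the scale of $y$ gives, for any nonzero table $x\ge0$,
\begin{equation}\label{cone}
 \min_{y\in\M}\sum_\omega\kl(x_\omega,y_\omega)=x_+\,I(x/x_+).
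\end{equation}
The generators $\{X\},\{Y\}$ give mutual information, and $\{X,Z\},\{Y,Z\}$ give conditional mutual information. The generators $\{Z,X_1\},\dots,\{Z,X_m\}$ give the distance from the naive Bayes model with class $Z$ and $m$ features.

The model is \emph{decomposable} if the generators, then called \emph{cliques}, can be ordered so that for $k\ge2$ the separator $S_k:=C_k\cap(C_1\cup\dots\cup C_{k-1})$ lies in a single earlier clique. Put $S_1:=\emptyset$ and $R_k:=C_k\setminus S_k$. The distributions in $\M$ are then the products of conditional probability tables,
\[
 z(p)_\omega=\prod_{k=1}^m p_k(\omega_{R_k}|\omega_{S_k}),
\]
and $\KL(\pi\|z(p))$ is minimal when the $p_k$ are the conditionals of $\pi$ \cite{Lau96}.

\paragraph{Missing data.}
Each of $N\ge1$ records shows the values of some set $J$ of variables. Let $n_J(\omega_J)$ count the records that show exactly $\omega_J$. Under ignorable missingness \cite{LR87} the log-likelihood is
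\[
 L(\pi)=\sum_J\sum_{\omega_J}n_J(\omega_J)\log\pi(\omega_J).
\]
We call data for a decomposable model \emph{admissible} if, for some ordering as above, each record
\begin{itemize}
\item is complete, or
\item shows a subset of $C_1$, or
\item shows exactly a clique $C_k$ with $S_k\subseteq C_1$.
\end{itemize}
For mutual information all data are admissible, so the full setting of \cite{HZ03} is covered. For conditional mutual information it suffices that $Z$ is always observed.

\paragraph{Main result.}
With complete data, the cases $\eps=0$ and $\eps=\infty$ of (\ref{prof}) are concave problems for every hierarchical model, the first in the log-linear parameters. Between these extremes the models split into two groups.

\begin{theorem}\label{main}
Fix a hierarchical model.

\noindent$(a)$ Suppose that it is decomposable with at most four cliques and that the data are admissible. Then $\ell$ is concave on $(0,\infty)$. Given rational $\eps,\delta>0$, one can compute $\ell(\eps)$ within $\delta$ in time polynomial in $d$ and in the bit length of the counts, $\eps$ and $\delta$. For every $\beta>0$, every interior stationary point of $L-\beta I$ on the simplex is a global maximum.

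\noindent$(b)$ For every other model and every fixed $\mu>0$, it is NP-hard to compute $\ell(\eps)$ within $N^{1-\mu}$. This holds for complete data given as a list of records, with $\eps$ part of the input.
\end{theorem}

Thus the naive Bayes model is tractable with four features and hard with five. The four-cycle and the model of no three-way interaction are hard, although they have only four and three generators.

\section{At Most Four Cliques}\label{secC}

This section proves Theorem~\ref{main}$(a)$. The case $m=1$ is trivial, so let $2\le m\le4$.

\paragraph{Eliminating the chances.}
For $\beta>0$ and positive tables $p=(p_1,\dots,p_m)$ let
\[
 W_\beta(p):=\max_\pi\,[\,L(\pi)-\beta\,\KL(\pi\|z(p))\,].
\]
We show that $W_\beta$ is \emph{jointly concave} in $p$, although the bracket is not jointly concave in $(\pi,p)$. Dividing the counts by $\beta$, we may take $\beta=1$. Because of the entropy term, the maximizer $\pi$ is positive and the Hessian in $\pi$ is negative definite. Hence $\pi$ is unique and smooth in $p$. Put
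\[
 t:=\frac{n(\omega)}{\pi_\omega},\qquad
 u_1:=\sum_{J\subseteq C_1}\frac{n_J(\omega_J)}{\pi(\omega_J)},\qquad
 u_k:=\frac{n_{C_k}(\omega_{C_k})}{\pi(\omega_{C_k})}\quad(k\ge2),
\]
where $n(\omega)$ counts the complete records. These functions of $\omega$ are nonnegative. Each $u_k$ depends only on $\omega_{C_k}$, and it vanishes identically unless $S_k\subseteq C_1$. Stationarity in $\pi$ reads
\begin{equation}\label{stat}
 \pi_\omega=\text{const}\cdot e^{t}\prod_{k=1}^m p_k\,e^{u_k}.
\end{equation}

\paragraph{The second derivative.}
Move along a line $p_k(1+sa_k)$, where $a_k$ is a function of $\omega_{C_k}$ with $\sum_{\omega_{R_k}}p_ka_k=0$ for every $\omega_{S_k}$. Write variations of $\pi$ as $\pi h$. Let $E$ be the expectation under $\pi$ and $h_k:=E[h|\omega_{C_k}]$. The second derivative of the maximum at $s=0$ satisfies
\begin{equation}\label{hess}
 \ddot W\le-E\sum_ka_k^2+\max_h E\Big[2h\sum_ka_k-(1+t)h^2-\sum_{k\ge2}u_kh_k^2\Big].
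\end{equation}
Equality would hold if we imposed $Eh=0$ and kept the nonpositive terms from the records that show subsets of $C_1$.

Let $b_1:=a_1$ and $b_k:=e^{-u_k}a_k$ for $k\ge2$. Since $a_k-b_k$ depends only on $\omega_{C_k}$, for $k\ge2$ we have
\[
 E[2h(a_k-b_k)-u_kh_k^2]\le E\Big[\frac{(1-e^{-u_k})^2}{u_k}\,a_k^2\Big]\le E[a_k^2-b_k^2].
\]
The quotient is read as $0$ where $u_k=0$, and the last step uses $(1-e^{-u})^2/u\le1-e^{-u}\le1-e^{-2u}$. Maximizing the remaining terms of (\ref{hess}) over $h$ cell by cell gives
\begin{equation}\label{hess2}
 \ddot W\le E\Big[\frac{(\sum_kb_k)^2}{1+t}-\sum_kb_k^2\Big].
\end{equation}

\paragraph{An orthogonality relation.}
The integrand in (\ref{hess2}) can be positive. It is corrected by the identity
\begin{equation}\label{orth}
 E[e^{-t}b_kb_l]=0\qquad(k<l).
\end{equation}
By (\ref{stat}), the left side is proportional to $\sum_\omega b_kb_l\prod_jp_je^{u_j}$. Sum out $\omega_{R_m},\dots,\omega_{R_{l+1}}$ in this order. At step $j$ only the factor $p_je^{u_j}$ depends on $\omega_{R_j}$. Its sum is $1$ if $u_j\equiv0$. Otherwise $S_j\subseteq C_1$, and the sum is a function of $\omega_{C_1}$. After these steps only $p_le^{u_l}b_l=p_la_l$ depends on $\omega_{R_l}$, and it sums to zero. This proves (\ref{orth}).

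\paragraph{The number four.}
Subtract $E[e^{-t}\sum_{k\ne l}b_kb_l]=0$ from (\ref{hess2}). Using $1/(1+t)\ge e^{-t}$ and $(\sum_kb_k)^2\le m\sum_kb_k^2$, we get
\begin{align}
 \ddot W&\le E\Big[\Big(\frac1{1+t}-e^{-t}\Big)\Big(\sum_kb_k\Big)^2-(1-e^{-t})\sum_kb_k^2\Big]\nonumber\\
 &\le-E\Big[\frac{e^{-t}}{1+t}\,g_m(t)\sum_kb_k^2\Big],\label{final}
\end{align}
where
\[
 g_m(t):=(1+t)(e^t-1)-m(e^t-1-t).
\]
Now $g_4(0)=0$ and $g_4'(t)=(t-2)e^t+3\ge3-e>0$. Hence $g_m\ge g_4\ge0$ on $[0,\infty)$ for $m\le4$, and \emph{$W_\beta$ is concave}.

In contrast, $g_5(2)=12-2e^2<0$, and this reflects a true failure of concavity. Take the independence model for five binary variables and the two records $00000$ and $11111$. Let the $p_k$ be uniform, let $a_k=\pm1$, and choose $\beta$ so that $t=2$ in the two observed cells. All the bounds above are then equalities, so $\ddot W>0$.

\paragraph{From penalties to constraints.}
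For positive $p$ and $\eps>0$ let
\[
 G(p,\eps):=\max\{L(\pi):\KL(\pi\|z(p))\le\eps\}=\inf_{\beta>0}\,[W_\beta(p)+\beta\eps].
\]
The equality is Lagrange duality for a concave program with the strictly feasible point $z(p)$. As an infimum of concave functions, $G$ is jointly concave in $(p,\eps)$. Clearly $G(p,\eps)\le\ell(\eps)$.

The converse bound holds for any decomposable model. Let $0<\theta\le\frac12$, $\bar\eps:=\min\{\eps,1\}$ and $\tau:=\theta\bar\eps/(4m)$. Let $P_\theta$ be the polytope of all $p$ with entries at least $\tau/d$. Take a maximizer $\pi$ of (\ref{prof}), and mix its conditionals with uniform tables of weight $\tau$. This gives $p\in P_\theta$ with $\KL(\pi\|z(p))\le\eps+2m\tau$. By convexity of the divergence, $\pi':=(1-\theta)\pi+\theta z(p)$ satisfies
\begin{equation}\label{inner}
 \KL(\pi'\|z(p))\le(1-\theta/2)\,\eps,\qquad L(\pi')\ge\ell(\eps)-2N\theta.
\end{equation}
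Hence $\ell(\eps)=\sup_pG(p,\eps)$, and $\ell$ is concave.

\paragraph{Computation.}
We use the ellipsoid method \cite[Sec.~4.3]{GLS88}. Consider a convex body with a known inner ball, an outer radius and a weak membership oracle, and a bounded concave function on it that can be evaluated to any precision. The maximum can be approximated with a number of operations and oracle calls polynomial in the dimension and in the logarithms of the radii, the range and the precision.

Take $\theta:=\min\{\frac12,\delta/(8N)\}$. By (\ref{inner}) it suffices to maximize $G(\cdot,\eps)$ over $P_\theta$, where $Nm\log(\tau/d)\le G\le0$. Each value of $G$ is itself a concave program. In that program we may require $\pi\ge\theta z(p)$ at a further cost of at most $2N\theta$. Then $L$ is bounded, and the feasible set contains a ball around $z(p)$ whose radius has polynomial bit length. Two nested applications of the method give the stated running time.

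\paragraph{Unimodality.}
Let $\pi^*$ be an interior stationary point of $L-\beta I$, with conditionals $p^*$. The smooth function $\KL(\cdot\|z(p^*))$ majorizes $I$ and touches it at $\pi^*$. So $\pi^*$ is stationary for the concave program defining $W_\beta(p^*)$, and therefore solves it. Since $p^*$ minimizes $\KL(\pi^*\|z(\cdot))$, the envelope theorem shows that $p^*$ is stationary for $W_\beta$. By concavity,
\[
 L(\pi^*)-\beta I(\pi^*)=W_\beta(p^*)=\sup_pW_\beta(p)=\max_\pi\,[L(\pi)-\beta I(\pi)].
\]
This completes the proof of Theorem~\ref{main}$(a)$. The unimodality result of \cite{HZ03} is the case $\beta=0$.

\section{All Other Models}\label{secH}

We reduce from minimum bisection in cubic graphs, which is NP-hard \cite{BCLS87}. The input is a 3-regular graph on $r$ vertices, with $r$ large. One must find the least number $b$ of edges between two halves of equal size. We first turn the inequality $g_5(2)<0$ into a continuous program whose value determines $b$, and then embed that program in a table. The use of a non-concave utility under a budget is familiar from sigmoidal programming \cite{UB13}. Constants in $O(\cdot)$ depend only on the model.

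\paragraph{A function with two maxima.}
Let
\[
 \varphi(y):=\max_{\xi>0}\,[\log\xi-\kl(\xi,y)].
\]
The maximizer is $\xi=1/t$, where $y=e^{-t}/t$. There $\varphi'(y)=e^t-1$ and $\kl(\xi,y)=1-(1-e^{-t})/t$. Also $\varphi(y)\to-\infty$ as $y\to0$, and
\begin{equation}\label{phi}
 \varphi(y)=\log y+\frac1{2y}+O(y^{-2})\qquad(y\to\infty).
\end{equation}
For $f(p):=\varphi(p^5)$, differentiation gives
\[
 f'(p)=\frac{5(1-e^{-t})}{pt},\qquad f''(p)=-\frac{5e^{-t}\,g_5(t)}{p^2\,t(1+t)}.
\]
We have $g_5(0)=0$, $g_5'(0)=1$, $g_5''(t)=(t-2)e^t$ and $g_5(2)<0$. So $g_5$ has exactly two positive zeros, and its signs are $+,-,+$. Thus $f'$ is positive, falls from $\infty$, rises, and falls again to $0$.

For $5\lambda$ between the two extreme values of $f'$, the function $f(p)-5\lambda p$ has two local maxima $p_-<p_+$, both with $f''<0$. The difference of their heights has derivative $-5(p_+-p_-)$ in $\lambda$ and changes sign. So the heights agree for exactly one $\lambda$.

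Put $\eta:=r^{-3}$ and
\[
 s(\xi,p_1,\dots,p_5):=\log\xi-\kl\Big(\xi,\prod_kp_k\Big)+3\eta\sum_k\log p_k-\lambda\sum_kp_k.
\]
By the arithmetic--geometric mean inequality, all $p_k$ are equal at a maximum. For $\eta=0$ and the value of $\lambda$ just found, $s$ would have exactly two global maxima, both with negative definite Hessian. By the implicit function theorem this persists for small $\eta$ and a suitable $\lambda=\lambda(\eta)$, which we now fix. The term $3\eta\sum_k\log p_k$ creates no new maxima far away, since it is negative near $0$ and sublinear at infinity.

Denote the maximizers by $(\xi_\pm,p_\pm,\dots,p_\pm)$ and the maximum by $s^*$, and let $D_\pm:=\kl(\xi_\pm,p_\pm^5)$. All these numbers converge as $\eta\to0$. The limits of $D_+$ and $D_-$ differ, because $1-(1-e^{-t})/t$ is strictly increasing. A grid search over $(\lambda,p)$ computes all of them to any inverse polynomial precision.

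\paragraph{A program for bisection.}
Let $A$ be the set of ordered pairs of adjacent vertices, and let $A'$ be $A$ together with all pairs $(i,i)$. The variables are positive numbers $\xi_{ij}$ for $(i,j)\in A'$, and $p_{ki}$ for $1\le k\le5$ and each vertex $i$. Put $y_{ij}:=p_{1i}\,p_{2j}p_{3j}p_{4j}p_{5j}$. Let $U(B)$ be the supremum of
\[
 \Phi:=\sum_i\log\xi_{ii}+\eta\sum_{A}\log\xi_{ij}-\lambda\sum_{k,i}p_{ki}
 \quad\text{subject to}\quad
 \Gamma:=\sum_{A'}\kl(\xi_{ij},y_{ij})\le B.
\]
Multiplying $\xi$ by $c<1$ and $p$ by $c^{1/5}$ multiplies $\Gamma$ by $c$ and lowers $\Phi$ by at most $2r\log(1/c)$. Hence
\begin{equation}\label{lip}
 |U(B)-U(B')|\le2r\,|\log(B/B')|.
\end{equation}
We take $B:=\frac r2(D_++D_-)$ and claim that
\begin{equation}\label{U}
 U(B)=B+rs^*+\frac{\eta^2}2\Big(\frac{3r}2\,(p_-^{-5}+p_+^{-5})-\kappa b\Big)+O(\eta^2/r),
\end{equation}
where $\kappa:=(p_-^{-1}-p_+^{-1})(p_-^{-4}-p_+^{-4})$ is bounded away from zero.

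Since the graph is cubic, $\sum_A\log y_{ij}=3\sum_{k,i}\log p_{ki}$. Therefore
\begin{equation}\label{split}
 \Phi=\Gamma+\sum_is_i+\sum_Aw_{ij},\qquad w_{ij}:=\eta\log\frac{\xi_{ij}}{y_{ij}}-\kl(\xi_{ij},y_{ij}),
\end{equation}
where $s_i:=s(\xi_{ii},p_{1i},\dots,p_{5i})$. For $y_{ij}$ in a compact subset of $(0,\infty)$, (\ref{phi}) gives
\begin{equation}\label{weak}
 \max_{\xi_{ij}}w_{ij}=\frac{\eta^2}{2y_{ij}}+O(\eta^3),\qquad
 w_{ij}\le O(\eta^2)-\tfrac12\kl(\xi_{ij},y_{ij}).
\end{equation}
The second bound is the first one applied with $2\eta$ in place of $\eta$. If half of the vertices are at $p_+$, the other half are at $p_-$, and $b'$ edges join the halves, then
\begin{equation}\label{cut}
 \sum_A\frac1{y_{ij}}=\frac{3r}2\,(p_-^{-5}+p_+^{-5})-\kappa b'.
\end{equation}

For the lower bound in (\ref{U}), place the two halves of an optimal bisection at the two maximizers of $s$, and maximize each $w_{ij}$. Then $\Gamma=B+O(r\eta^2)$. Since $\partial_\xi\kl(\xi_\pm,p_\pm^5)=1/\xi_\pm>0$, changing one $\xi_{ii}$ by $O(r\eta^2)$ makes $\Gamma=B$. This lowers $s_i$ by $O(r^2\eta^4)$. Now (\ref{split})--(\ref{cut}) give the lower bound, which exceeds $B+rs^*$.

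For the upper bound, take a feasible point with $\Phi\ge B+rs^*$. We first confine it to a compact set. As $\varphi(y)\le\log(1+y)+O(1)$, for $(i,j)\in A$ we have
\[
 \eta\log\xi_{ij}-\kl(\xi_{ij},y_{ij})\le\eta\log(\eta+y_{ij})+O(\eta)\le O(\eta)\Big(1+p_{1i}+\sum_kp_{kj}\Big).
\]
Hence $\Phi\le B+\sum_i\tilde s_i+O(r\eta)$, where $\tilde s$ is $s$ without the term $3\eta\sum_k\log p_k$ and with $\lambda$ lowered by $O(\eta)$. The maximum of $\tilde s$ is $s^*+O(\eta)$, so every $\tilde s_i\ge s^*-1$. Since $\tilde s$ tends to $-\infty$ at infinity and at the boundary of the orthant, all $\xi_{ii}$ and $p_{ki}$ lie in a fixed compact subset of $(0,\infty)$.

We may now use (\ref{weak}) in (\ref{split}), which yields
\[
 (B-\Gamma)+\sum_i(s^*-s_i)+\tfrac12\sum_A\kl(\xi_{ij},y_{ij})\le O(r\eta^2).
\]
All terms on the left are nonnegative. The maxima of $s$ are nondegenerate, so each vertex is within $O(\sqrt r\,\eta)$ of one of them. If $q$ vertices are near $p_+$, then
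\[
 qD_++(r-q)D_-=B+O(r^{3/2}\eta),
\]
which forces $q=r/2$. The vertices therefore define a bisection, and (\ref{split})--(\ref{cut}) give the upper bound with error $O(r^{3/2}\eta^3)$. This proves (\ref{U}).

\paragraph{Embeddings.}
An \emph{embedding} of the graph in a model consists of state spaces of size $O(r)$ and the following disjoint sets of cells:
\begin{itemize}
\item a nonempty \emph{reservoir} $\R$;
\item for each $k\le5$ and each vertex $i$, a set $F_{ki}$ of $c_k\ge1$ \emph{price cells};
\item for each $(i,j)\in A'$, one \emph{special cell} $\omega_{ij}$.
\end{itemize}
For positive numbers $\psi_{ki}$, let $y^\psi$ equal $1$ on $\R$, $\psi_{ki}$ on $F_{ki}$, and $\psi_{1i}\psi_{2j}\cdots\psi_{5j}$ at $\omega_{ij}$. We require two properties.
\begin{itemize}
\item[(E1)] If all $\psi_{ki}\le1$, some $y\in\M$ equals $y^\psi$ on these cells and is at most $\max\psi_{ki}^2$ on all other cells.
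\item[(E2)] If $y\in\M$ is positive and $|\log y|\le\delta$ on $\R$, there is a $\psi$ with $\log y=\log y^\psi+O(\delta)$ on the price cells and special cells.
\end{itemize}
We show that an embedding computable in polynomial time implies Theorem~\ref{main}$(b)$. The embeddings are constructed afterwards.

\paragraph{From the program to a data set.}
Let $M$ be a large power of $r$. The symbol $\tO$ hides factors polynomial in $r$ and $\log M$, whose degree does not depend on $M$. Put $\nu_\omega:=M$ on $\R$, $\nu_\omega:=1$ at the cells $\omega_{ii}$, $\nu_\omega:=\eta$ at the other special cells, and $\nu_\omega:=0$ elsewhere. The data consist of $K\nu_\omega$ complete records in each cell, where $K$ is a multiple of $r^3$. Let
\[
 \sigma:=\frac{\lambda^5}{c_1\cdots c_5\,M^4},
\]
and choose a rational $\eps$ with $|\eps\nu_+/(\sigma B)-1|\le1/M$.

Write $x:=\nu_+\pi$. Up to an explicit additive constant, $L(\pi)/K$ equals
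\[
 H(x):=-\sum_{\omega\in\R}\kl(M,x_\omega)+\sum_{A'}\nu_{\omega_{ij}}\log x_{\omega_{ij}}-\sum_{\omega\notin\R}x_\omega.
\]
By (\ref{cone}), the constraint $I(\pi)\le\eps$ says that $\sum_\omega\kl(x_\omega,y_\omega)\le\eps\nu_+$ for some $y\in\M$. We claim that under this constraint
\begin{equation}\label{H}
 \max H=U(B)+(r+3r\eta)\log\sigma+\tO(M^{-1/2}).
\end{equation}
Both directions use the substitution $\psi_{ki}=\lambda p_{ki}/(c_kM)$. Under it $My^\psi$ has total $\lambda p_{ki}$ on $F_{ki}$ and equals $\sigma y_{ij}$ at $\omega_{ij}$.

For the lower bound take an optimal point $(\xi,p)$ of the program; we saw that it lies in a fixed compact set. Rescale it as in (\ref{lip}) so that $\Gamma\le(1-M^{-1/2})B$. Let $y$ be $M$ times the table of (E1). Put $x:=\sigma\xi_{ij}$ at the special cells and $x:=y$ elsewhere. Then $\sum\kl(x_\omega,y_\omega)=\sigma\Gamma$ and
\[
 H(x)=\Phi+(r+3r\eta)\log\sigma-\tO(1/M).
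\]
Multiplying $x$ and $y$ by a factor $1+\tO(1/M)$ achieves $x_+=\nu_+$. This preserves the constraint and changes $H$ by $\tO(1/M)$.

For the upper bound let $x$ be optimal, so that $H(x)\ge-\tO(1)$. Since $\nu\log x\le x/2$ for $0\le\nu\le1$, it follows that $x_\omega=M(1+\tO(M^{-1/2}))$ on $\R$ and $x_\omega=\tO(1)$ elsewhere. Choose a positive $y\in\M$ with $\sum\kl(x_\omega,y_\omega)\le(1+2/M)\sigma B$. From $\kl(x,y)\ge(\sqrt x-\sqrt y)^2$ we get $y_\omega=M(1+\tO(M^{-1/2}))$ on $\R$ and $y_\omega=x_\omega+\tO(M^{-2})$ elsewhere.

Apply (E2) to $y/M$. The resulting $\psi$, and with it $p$, satisfy
\[
 \sum_{\omega\notin\R}x_\omega\ge\lambda\sum_{k,i}p_{ki}-\tO(M^{-1/2}),\qquad
 y_{\omega_{ij}}=\sigma y_{ij}(1+\delta_{ij}),\quad\delta_{ij}=\tO(M^{-1/2}).
\]
Set $\xi_{ij}:=x_{\omega_{ij}}/(\sigma(1+\delta_{ij}))$. Since $\kl$ is homogeneous of degree one, $\Gamma\le B(1+\tO(M^{-1/2}))$. Moreover $H(x)\le\Phi+(r+3r\eta)\log\sigma+\tO(M^{-1/2})$. With (\ref{lip}) this proves (\ref{H}).

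Choose $M$ so that the error in (\ref{H}) is at most $\eta^2/r$. By (\ref{U}),
\[
 \ell(\eps)=K\big(\text{computable constant}-\tfrac12\kappa\eta^2b+O(\eta^2/r)\big).
\]
Here $N=K\nu_+$, and $\nu_+$ is a polynomially bounded number that does not depend on $K$. If $K$ is a large enough power of $r$, then $N^{1-\mu}\le K\eta^2/r$. An approximation of $\ell(\eps)$ within $N^{1-\mu}$ then determines $b$.

\paragraph{Decomposable models with five or more cliques.}
The last clique of a decomposable ordering contains a variable that lies in no other clique. Call this clique $B_1$, and let $B_2,\dots,B_5$ be any four others. Put $S:=B_1\cap(B_2\cup\dots\cup B_5)$. All sets $B_k\setminus S$ are nonempty. The variables in $S$ get the states $0,1$, and all others the states $0,1,\dots,r$.

Say that a cell \emph{activates} $(k,i)$ if it equals $1$ on $B_k\cap S$ and $i\ge1$ on $B_k\setminus S$. Let $\R$ consist of the cells that activate nothing, and $F_{ki}$ of those that activate $(k,i)$ only. By symmetry the size of $F_{ki}$ does not depend on $i$. It is positive, because a cell that is $0$ outside $B_k$ cannot activate another clique. Let $\omega_{ij}$ equal $1$ on $S$, $i$ on $B_1\setminus S$, and $j$ elsewhere. It activates exactly $(1,i),(2,j),\dots,(5,j)$.

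For (E1), let $y_\omega$ be the product of $\psi_{ki}$ over the pairs that $\omega$ activates. For (E2) use the usual expansion in interactions with baseline $0$:
\[
 \log y_\omega=\sum_J\vartheta_J(\omega_J),\qquad
 \vartheta_J(\omega_J):=\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}\log y_{(\omega_{J'},0)}.
\]
Here $(\omega_{J'},0)$ agrees with $\omega$ on $J'$ and is $0$ elsewhere. For $y\in\M$ only sets $J$ contained in a clique contribute. For such $J$ all cells $(\omega_{J'},0)$ lie in $\R$, except when $J'=J=B_k$ and $\omega$ activates some $(k,i)$. Define $\log\psi_{ki}$ as the value of $\vartheta_{B_k}$ in that exceptional case. All other terms are $O(\delta)$, which is (E2).

\paragraph{Non-decomposable models.}
We begin with the model of no three-way interaction for variables $(u,v,h)\in T\times T\times\{0,1\}$. Such two-layer tables are a familiar source of hard problems \cite{DO04}. Let $T$ be the node set of the tree formed by the paths
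\[
 i^0\to o\qquad\text{and}\qquad o\to j^1\to j^2\to j^3\to j^4
\]
for all vertices $i,j$ of the graph. Label the first arc $(1,i)$ and the next four $(2,j),\dots,(5,j)$. Call a pair $(u,v)$ \emph{live} if it is an arc, if $u=v$, or if it is $(i^0,j^4)$ with $(i,j)\in A'$. The reservoir consists of the cells $(u,v,0)$ with $(u,v)$ live and the cells $(u,u,1)$. The only price cell for a label is $(u,v,1)$, where $u\to v$ is the arc with that label. Finally $\omega_{ij}:=(i^0,j^4,1)$.

For (E1), choose numbers $\vartheta_u$ such that $\vartheta_u-\vartheta_v=\log\psi_{ki}$ along each arc with label $(k,i)$. This is possible on a tree. Take
\begin{equation}\label{tri}
 y(u,v,h):=1\{(u,v)\text{ live}\}\cdot e^{h\vartheta_u}\cdot e^{-h\vartheta_v}.
\end{equation}
For (E2), put $\Delta(u,v):=\log y(u,v,1)-\log y(u,v,0)$. We only need that all three-way contrasts are small:
\begin{equation}\label{contr}
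 \Delta(u,v)+\Delta(u',v')-\Delta(u,v')-\Delta(u',v)=O(\delta).
\end{equation}
Taking $u'=v$ and using $\Delta(v,v)=O(\delta)$ gives $\Delta(u,v')=\Delta(u,v)+\Delta(v,v')+O(\delta)$. Four applications along the path from $i^0$ to $j^4$ give (E2), with $\psi$ read off the price cells.

Now take any non-decomposable model, and join two variables if they share a generator. A model is decomposable if and only if this graph is chordal and each complete set of variables lies in a generator \cite{BFMY83}. So one of the following two cases occurs. In both, the variables not mentioned are binary, and we use only cells in which they equal $0$. The table in (E1) is set to zero on the remaining cells by one-variable factors.

\emph{Case 1: there is a chordless cycle $X_1,\dots,X_q$ with $q\ge4$.} Identify $(u,v,h)$ with the cell $X_1=u$, $X_2=v$, $X_3=\dots=X_q=h$. A generator meets the cycle in at most one edge, so it depends on at most two of $u,v,h$. Hence the contrasts (\ref{contr}) vanish. For (E1), place the three factors of (\ref{tri}) on the edges $X_1X_2$, $X_qX_1$ and $X_2X_3$, and multiply by the indicators of $X_l=X_{l+1}$ for $3\le l<q$.

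\emph{Case 2: some set $Q$ of at least three variables lies in no generator, while each of its proper subsets lies in one.} Use three variables of $Q$ as $u,v,h$, and make the rest $Q'$ binary. Identify $(u,v,h)$ with the cell that has all ones on $Q'$. Add to the reservoir all cells in use that do not have all ones on $Q'$. The mixed difference of $\log y$ over all variables of $Q$ vanishes. So each contrast (\ref{contr}) is a signed sum of a bounded number of values of $\log y$ on the reservoir, and is $O(\delta)$. For (E1), use each factor of (\ref{tri}) where $Q'$ is all ones, and replace it by $1$ otherwise. Each resulting factor depends on a proper subset of $Q$.

The number of variables is fixed, so all these tables have polynomially many cells. This completes the proof of Theorem~\ref{main}$(b)$.

\section{Posterior Distribution and Feature Selection}\label{secFS}

\paragraph{The exponent of the posterior.}
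Let $d\pi$ be the uniform probability on the simplex. We use the bound
\begin{equation}\label{mix}
 \binom{N+d-1}{N}^{-1}e^{\ell(\infty)}\le\int e^{L(\pi)}d\pi\le e^{\ell(\infty)},
\end{equation}
known from universal portfolios \cite{CO96}. To verify the left inequality, expand $e^{L}$ as a sum over the completions of the data. A completion with counts $k_\omega$ contributes $\prod\pi_\omega^{k_\omega}\le\prod k_\omega!/N!$, and its integral is this upper bound divided by the binomial coefficient.

\begin{corollary}\label{post}
For a fixed decomposable model and the uniform prior, with $\bar\eps=\min\{\eps,1\}$,
\[
 \log P(I\le\eps\,|\,\text{data})=\ell(\eps)-\ell(\infty)+O\big(d\log(2Nd/\bar\eps)\big).
\]
With at most four cliques and admissible data, the logarithm of the posterior probability can therefore be computed to this accuracy in polynomial time. With five or more cliques, approximating the probability within a factor $\exp(N^{1-\mu})$ is NP-hard for every fixed $\mu>0$, even for complete data.
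\end{corollary}

The upper estimate follows from (\ref{mix}). For the lower one, take $\pi'$ and $p$ from (\ref{inner}) with $\theta=1/(2N)$. Every distribution $\rho$ has $\KL(\rho\|z(p))\le c:=1+m\log(d/\tau)$. With $\zeta:=\theta\bar\eps/(2c)$, all points $(1-\zeta)\pi'+\zeta\rho$ therefore have $I\le\eps$ and $L\ge\ell(\eps)-2$. They fill a fraction $\zeta^{d-1}$ of the simplex, and (\ref{mix}) gives the estimate. For the hardness claim, note that $\ell(\infty)$ is explicit for complete data. In Section~\ref{secH} the error term above is smaller than $K\eta^2/r$ once $K$ is a large enough power of $r$.

\paragraph{A forward filter with guaranteed error.}
Let independent records arrive one at a time. Identify a record with the set $O$ of cells compatible with it. Ignorability means that $O$ occurs with probability $\gamma(O)\pi(O)$, where $\gamma\ge0$ is unknown and $\sum_{O\ni\omega}\gamma(O)=1$ for every cell $\omega$. Fix an error level $\alpha\in(0,1)$. After each record, compute a lower bound on $\ell(\infty)-\ell(\eps)$ that is accurate to within $1$. \emph{Include the feature} at the first time $T$ at which this bound is at least
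\[
 \log\binom{N+d-1}{N}+\log\frac1\alpha.
\]
Tests of this form are classical \cite{Rob70,WRB20}. Theorem~\ref{main} supplies the global maximum $\ell(\eps)$ on which their validity depends.

\begin{corollary}
Let the model be decomposable with at most four cliques, and let $\gamma$ produce only admissible data. Then each step of the filter takes polynomial time. If $I(\pi)\le\eps$, the feature is ever included with probability at most $\alpha$. If
\[
 R:=\min_{I(\pi')\le\eps}\ \sum_O\gamma(O)\pi(O)\log\frac{\pi(O)}{\pi'(O)}>0,
\]
then $E[T]\le(1+o(1))\log(1/\alpha)/R$ as $\alpha\to0$. Every rule with the same error guarantee has $E[T]\ge\log(1/\alpha)/R$.
\end{corollary}

For any $\pi'$, the ratio $\pi'(O)/\pi(O)$ has expectation at most $\sum_O\gamma(O)\pi'(O)=1$. Hence $e^{-L(\pi)}\int e^{L(\pi')}d\pi'$ is a nonnegative supermartingale starting at $1$. If $I(\pi)\le\eps$, then $L(\pi)\le\ell(\eps)$, and by (\ref{mix}) the supermartingale is at least $1/\alpha$ at time $T$. Ville's maximal inequality bounds the probability of this event by $\alpha$.

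Next fix a small $\theta>0$. Except with probability exponentially small in $N$, all record frequencies are within a factor $1\pm\theta$ of their probabilities. Since all logarithms in $L$ are nonpositive, we then have
\[
 \ell(\infty)-\ell(\eps)\ge L(\pi)-\ell(\eps)\ge N(R-O(\theta)).
\]
The binomial term grows only like $\log N$. Summing $P(T>N)$ over $N$ and letting $\theta\to0$ gives the upper bound on $E[T]$.

Finally, let $\pi'$ attain $R$, and consider any valid rule with $E[T]<\infty$. By Wald's identity, $R\,E[T]$ is the divergence between the laws of the stopped data under $(\pi,\gamma)$ and $(\pi',\gamma)$. The event $T<\infty$ has probability $1$ under the first law and at most $\alpha$ under the second. So this divergence is at least $\log(1/\alpha)$.

\section{Conclusions}

We classified all hierarchical log-linear models by the complexity of maximizing the likelihood of complete data within a given distance of the model. Decomposable models with at most four cliques have a concave reformulation, and all other models are NP-hard. For mutual information with arbitrary ignorable missingness, this gives an efficient forward filter whose error guarantee needs no Gaussian approximation.

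The results have limits. They concern the hypothesis $I\le\eps$, and say nothing about the maximum over $I\ge\eps$ that a backward filter would need. The hard instances use growing state spaces and an inverse polynomially small $\eps$. The posterior probability is determined only up to the error term of Corollary~\ref{post}, and we have not tested the filter experimentally. It remains open which patterns of missing values beyond the admissible ones preserve tractability.

\end{document}
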